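# Information-Preserving Aggregation of *n*-Gram Models: The Redundancy Exponent of Almost Every Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**—Merging states of the $n$-gram model of a Markov chain without changing the entropy rate compresses the chain one sample at a time. We study the smallest possible excess of the marginal entropy of the merged process over the entropy rate. For every irreducible, aperiodic transition graph and almost every transition matrix on it, this redundancy is of order $n^{-\kappa}$, up to a polylogarithmic factor. The exponent $\kappa$ is the number of information moments that a memoryless source can share with the chain, and every positive integer occurs. For almost every matrix, the exponent $\min\{\kappa,d\}$ is attained with a merged process that is Markov of order at most $2n$, where $d$ is the number of free transition probabilities. In contrast, single-forward-sequence lumpings are not asymptotically optimal unless all rows of the transition matrix are permutations of one another.

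**Index Terms**—lossless compression, lumpability, Markov chain, $n$-gram model, redundancy

## I. Introduction

An $n$-gram model has exponentially many states, and a single state has entropy linear in $n$. Yet each step adds only as much information as the entropy rate of the source. It is natural to ask how much of this surplus can be removed by merging states.

Geiger and Temmel [1], [2] showed that states of a Markov chain can sometimes be merged with no loss of entropy rate. Their *single forward sequence* condition guarantees this, and also makes the merged process a higher-order Markov chain. In [1] they measure compression by the marginal entropy of the merged process, give an example in which it equals the entropy rate, and experiment with a chain lifted to letter tuples. They close by asking whether their method extends to longer $n$-grams and is asymptotically optimal. We take up this question for their compression criterion. The sequel [3] treats a different one, the alphabet size for non-overlapping blocks.

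Minimizing marginal entropies by an invertible map is also the aim of independent component analysis over finite alphabets [4]. If the window is unbounded, ergodic theory gives the answer: the entropy rate is the infimum of the entropies of generators [5], and a mixing Markov chain is finitarily isomorphic to a memoryless source [6]. With a bounded window, exactly memoryless output requires equality of Tuncel's beta functions [7]; see [8] for existence results. Harvey and Peres [9] and Gabor [10] showed that unequal information moments also restrict the coding radius of exact finitary codes. These results do not give the best approximation available with a window of length $n$, and we know of no published work that does.

In Section III we show that the single forward sequence condition is in general too restrictive, while other lumpings with Markov output are asymptotically optimal for every irreducible, aperiodic chain. Section IV contains the main result: for almost every chain, the optimal redundancy is $n^{-\kappa}$ up to logarithms, where $\kappa$ is determined by a moment problem. If $\kappa$ does not exceed the number of free parameters, then, again almost everywhere, the same rate is attained with Markov output. Section V shows that every positive integer is the exponent on a set of chains of positive measure.

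## II. Preliminaries & Notation

Let $\mathbf X$ be a stationary, irreducible, aperiodic Markov chain on $N\ge2$ states, with transition matrix $\mathbf P$, invariant distribution $\mu$ and entropy rate $\bar H>0$. Logarithms are natural. For a path $x$, we write $P(x)$ for the product of its transition probabilities and $|x|$ for their number, and we put
$$\iota(x):=-\log P(x),\qquad S(x):=\iota(x)-|x|\bar H .$$

The *$n$-gram chain* is $Z_t:=X_{t-n+1}^t$, restricted to realizable words. An *$n$-gram lumping* is a function $g$ from these words onto a set of $M$ symbols. It is *information-preserving* if $Y_t:=g(Z_t)$ has entropy rate $\bar H$. Its *redundancy* is then $H(Y_0)-\bar H$, which vanishes iff $\mathbf Y$ is iid.

Let $R_n$ be the least redundancy of an information-preserving $n$-gram lumping. Let $R_n^{\rm Mar}\ge R_n$ be the least redundancy when $\mathbf Y$ must also be Markov of order at most $2n$.

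Constants $c,C>0$ and implied constants may depend on $\mathbf P$ and on other fixed data. The symbol $\tilde O$ hides powers of the logarithm of the large parameter.

## III. Previous Results & Extensions

We use one result from [1, Prop. 1]: for an information-preserving lumping, the number of realizable preimages of an output word is bounded independently of the length of the word.

A lumping of $\mathbf Z$ has the *single forward $k$-sequence* property $\mathsf{SFS}(k)$, $k\ge2$, if $Y_1^k$ determines $Z_2^k$. Let $\bar p$ be the $\mu$-average of the rows of $\mathbf P$, each sorted in decreasing order. This is the letter distribution of Shannon's reduced text [11].

**Proposition 1 (Limits of $\mathsf{SFS}(k)$).** *Every $\mathsf{SFS}(k)$-lumping of the $n$-gram chain satisfies*
$$H(Y_0)\ge\max\{H(\bar p),\,n\bar H/k\}.$$
*Moreover, $H(\bar p)>\bar H$ unless all rows of $\mathbf P$ are permutations of one another.*

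*Proof:* Since $Y_1^k$ determines $Z_k$, we have $kH(Y_0)\ge H(Z_k)\ge n\bar H$. Two successors of one state cannot be merged, as is seen by extending both transitions backwards along the same path. So, given $Z_{-1}$, the law of $Y_0$ is a rearranged row of $\mathbf P$. Hence the law of $Y_0$ is majorized by $\bar p$, and $H(Y_0)\ge H(\bar p)$. The last claim is strict concavity of entropy. ∎

The obstacle is that $\mathsf{SFS}(k)$ allows no decoding delay. The Markov property alone does not cause it.

**Proposition 2 (Asymptotic Optimality).** *Every chain as in Section II satisfies $R_n^{\rm Mar}=O(n^{-1}\log^6n)$, with $M$ bounded independently of $n$.*

*Proof:* See Appendix C. ∎

## IV. The Redundancy Exponent

Let $\mathbf P(\zeta)$ be obtained by raising the non-zero entries of $\mathbf P$ to the power $1-\zeta$. For real $\zeta$, let $\beta(\zeta)$ be its Perron root. This is the beta function of [7], reparametrized. It is analytic near the real axis.

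**Definition 1 (Matches).** The *information moments* of $\mathbf P$ and of a non-negative vector $q$ are
$$b_j(\mathbf P):=\beta^{(j)}(0),\qquad b_j(q):=\sum_yq_y(-\log q_y)^j .$$
A *$k$-match* is a finitely supported distribution $q$ with $b_j(q)=b_j(\mathbf P)$ for $j\le k$. We write $\kappa=\kappa(\mathbf P)$ for the supremum of those $k$ for which a $k$-match exists.

Here $b_1(\mathbf P)=\bar H$, so $\kappa\ge1$. The number $v:=b_2(\mathbf P)-\bar H^2$ is the varentropy rate.

**Definition 2 (Non-Degeneracy).** The matrix $\mathbf P$ is *non-degenerate* if, for every $k\ge1$, every $k$-match takes more than $k$ distinct positive values.

**Theorem 1 (Optimal Redundancy).** *If $\mathbf P$ is non-degenerate, then $\kappa<\infty$ and, for all large $n$,*
$$\frac{c}{n^{\kappa}}\le R_n\le C\Big(\frac{\log^7n}{n}\Big)^{\kappa}.$$
*The lower bound holds for arbitrary $M$. The upper bound is attained with $M$ bounded independently of $n$.*

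*Proof:* See Appendices A, B and G. ∎

The proof also limits what a given number of merged states can achieve.

**Corollary 1.** *Let $\mathbf P$ be non-degenerate and fix $M\ge2$. For large $n$, every information-preserving $n$-gram lumping to at most $M$ states has redundancy at least $c\,n^{-(M-1)}$.*

*Proof:* See Appendix B. ∎

The stochastic matrices with a given transition graph form a relatively open polytope. Its dimension $d$ is the number of edges minus $N$.

**Theorem 2 (Almost Every Chain).** *Fix an irreducible, aperiodic transition graph on $N\ge2$ states. Lebesgue-almost every $\mathbf P$ with this graph is non-degenerate and satisfies, for large $n$ and with bounded $M$,*
$$R_n^{\rm Mar}\le C\Big(\frac{\log^7n}{n}\Big)^{\min\{\kappa,d\}} .$$
*In particular, for almost every $\mathbf P$ with $\kappa\le d$, both $R_n$ and $R_n^{\rm Mar}$ equal $n^{-\kappa+o(1)}$.*

*Proof:* See Appendix H. ∎

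The exponent arises as follows. If $k$ moments match, the information contents of source words and of memoryless words of length $n$ have laws that, after smoothing, differ by a relative error of about $n^{-(k-1)/2}$. Pairing words by rank costs the square of this error per word, hence $n^{-k}$ per symbol.

Two difficulties stand between this calculation and a proof. First, a lumping has no clock, so word boundaries must be read from the data, as with the markers of [6]. Signalling each boundary would already cost about $1/n$ per symbol. We construct boundaries whose spacing has the same law in both processes and is practically independent of information content.

Second, the information content of source words is discrete, which matters when $\kappa>d$. We smooth it by moving a variable amount of information from each word into the codeword of its predecessor. This step is related to bits-back coding [12] and to spill-over representations [13].

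## V. Examples

Let $\varphi$ be the golden ratio and
$$\mathbf P=\begin{bmatrix}\varphi^{-1}&\varphi^{-2}\\1&0\end{bmatrix}.$$
Then $\beta(\zeta)=\varphi^\zeta$, so $\bar H=\log\varphi$ and $v=0$. A $2$-match, or a $1$-match with a single positive value, would be uniform on $\varphi$ letters. Thus $\mathbf P$ is non-degenerate with $\kappa=1$, and both $R_n$ and $R_n^{\rm Mar}$ equal $n^{-1+o(1)}$. By Proposition 1, every $\mathsf{SFS}(k)$-lumping has redundancy above $0.108$ nats, for all $n$ and $k$.

Other chains admit arbitrarily large exponents.

**Proposition 3 (All Exponents Occur).** *For every $k\ge1$ there are $N>k$ and a non-empty open set of positive $N\times N$ stochastic matrices on which $\kappa=k$.*

*Proof:* See Appendix I. ∎

On this set $d=N^2-N\ge k$. So for almost all of its members, $R_n$ and $R_n^{\rm Mar}$ equal $n^{-k+o(1)}$.

## VI. Conclusion

We determined, for almost every Markov chain, the polynomial rate at which information-preserving $n$-gram aggregation approaches the entropy rate. We have not determined the logarithmic factor, the exponent of degenerate chains, or the exponent of $R_n^{\rm Mar}$ when $\kappa>d$. The constructions are existence proofs, and their alphabets, though independent of $n$, may be larger than $N$.

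## Appendix

### A. Matching Moments

**Lemma 1.** *(a) If $q$ has $k+1$ distinct positive entries, then varying these entries changes $(b_0(q),\dots,b_k(q))$ by a local diffeomorphism.*

*(b) Let $r\ge2$. Let $q^{(i)}$ be distributions, put $\iota_y:=-\log q_y^{(i)}$, and let $\psi_i:[0,\infty)\to[0,1]$ tend to $1$ locally uniformly. Suppose that*
$$\sum_yq_y^{(i)}\iota_y^j\,\psi_i(\iota_y)\to b_j(\mathbf P),\qquad0\le j\le r.$$
*Then some distribution $q$ on $\mathbb N$ has $b_j(q)=b_j(\mathbf P)$ for $j<r$ and $b_r(q)\le b_r(\mathbf P)$.*

*(c) If, in addition, $\mathbf P$ is non-degenerate, then $\kappa\ge r$.*

*Proof:* (a) With $t=-\log q_y$ we have $\partial b_j/\partial q_y=t^j-jt^{j-1}$. So the Jacobian is a Vandermonde determinant.

(b) Sort each $q^{(i)}$ decreasingly and let $q$ be a pointwise subsequential limit. Since $\iota_y\ge\log y$, the terms with $y>y_0$ contribute $O(1/\log y_0)$ to each sum with $j<r$. These sums therefore converge to $b_j(q)$. For $j=r$ use Fatou's lemma.

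(c) A distribution with finitely many distinct values has finite support. So non-degeneracy shows that $q$ has at least $r$ distinct positive values, and at least $r+1$ if $b_r(q)=b_r(\mathbf P)$. In the latter case, delete a remote tail of $q$ and restore $b_0,\dots,b_r$ by (a).

Otherwise, the same operation on $b_0,\dots,b_{r-1}$ gives an $(r-1)$-match whose $r$th moment is too small by some $\delta>0$. Add $J$ letters of probability $e^{-t}$, where $t>r$ ranges over the interval on which $Je^{-t}t^r$ falls from $2\delta$ to $\delta/2$. As $J\to\infty$, their contribution to the lower moments tends to zero uniformly. Cancel it by (a), continuously in $t$. This correction changes $b_r$ by $o(1)$, so some $t$ gives an $r$-match. ∎

*Finiteness of $\kappa$.* Suppose $\kappa=\infty$. The proof of (b), applied to a sequence of $i$-matches, gives one $q$ with all moments equal to those of $\mathbf P$. By monotone convergence, $\sum_yq_y^{1-\theta}=\beta(\theta)$ for small $\theta>0$, the sum running over the support.

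By Landau's theorem, a Dirichlet series with positive coefficients is singular at its abscissa of convergence, if that is finite. As $\beta$ is analytic along $\mathbb R$, the series converges at $\theta=1$. Thus $q$ has finite support and is a $k$-match for all $k$. Hence $\mathbf P$ is degenerate. ∎

### B. Proof of the Lower Bound in Theorem 1 and of Corollary 1

Consider an information-preserving $n$-gram lumping with redundancy $R$. Let $q$ be the law of $Y_0$, and put $\phi(\xi):=\sum_yq_y^{1-i\xi}$. We first show that $\phi(\xi)$ is close to $\beta(i\xi)$ near $0$.

Give each edge $z\to z'$ of the $n$-gram graph the weight $q_{g(z')}$. By the bounded preimage count, the total weight of the paths of a given length is bounded. So the Perron root of the weight matrix is at most $1$. Let $(e^{a(z)})_z$ be a positive right eigenvector, and put
$$E_l:=-\sum_{t=1}^l\log q_{Y_t}-\iota(X_0^l)+a(Z_0)-a(Z_l).$$
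Then $\mathbb EE_l=lR$ and $\mathbb Ee^{-E_l}\le1$. Since $e^{-u}-1+u\ge\frac13\min\{u^2,1\}$, we get
$$\mathbb E\min\{|E_l|,1\}\le\sqrt{3lR}.$$
The divergence of the law of $Y_1^l$ from $q^{\otimes l}$ is $lH(Y_0)-H(Y_1^l)\le lR$. Together with Pinsker's inequality, this gives, for $|\xi|\le1$,
$$|\phi(\xi)^l-\Phi_l|\le5\sqrt{lR},\qquad\Phi_l:=\mathbb E\,e^{i\xi(\iota(X_0^l)-a(Z_0)+a(Z_l))}.\tag{1}$$

For $l\ge n$, the Markov property gives $\Phi_l=u^{\mathsf T}\mathbf P(i\xi)^{l-n}u'$. Here $u,u'\in\mathbb C^N$ do not depend on $l$, and their entries have modulus at most $1$. For small $\xi$, the spectral gap therefore yields
$$\Phi_{3n}=\beta(i\xi)^n\Phi_{2n}+O(e^{-cn}),$$
with constants independent of the lumping.

Let $\alpha:=n^{-1/2}$. For $|\xi|\le\alpha$ we have $c\le|\beta(i\xi)|^n\le1$. By (1), the function $\Upsilon(\xi):=(\phi(\xi)/\beta(i\xi))^n$ satisfies
$$|\Upsilon|^2\,|\Upsilon-1|=O(\sqrt{nR}+e^{-cn}).$$

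Now suppose that $R=o(n^{1-r})$ along a sequence of lumpings with $n\to\infty$, where $r\ge2$. The right side tends to zero. Since $\Upsilon$ is continuous and $\Upsilon(0)=1$, the same bound holds for $|\Upsilon-1|$. Taking continuous logarithms and dividing by $n$,
$$\sup_{|\xi|\le\alpha}|\phi(\xi)-\beta(i\xi)|=O(\sqrt{R/n}+e^{-cn})=o(\alpha^r).\tag{2}$$

Let $\chi$ be the convolution square of a smooth, even probability density supported in $[-\frac12,\frac12]$. Then $\psi(t):=\int\chi(u)e^{iut}du$ lies in $[0,1]$, and $\psi(0)=1$. With $\iota_y=-\log q_y$, integration by parts gives
$$\sum_yq_y\iota_y^j\,\psi(\alpha\iota_y)=(i/\alpha)^j\int\chi^{(j)}(u)\,\phi(\alpha u)\,du .$$
For $j\le r$, replacing $\phi(\alpha u)$ by $\beta(i\alpha u)$ changes this by $o(1)$, by (2). Integrating back gives $\int\chi(u)\beta^{(j)}(i\alpha u)du$, which tends to $b_j(\mathbf P)$.

Lemma 1(c) now shows that $r\le\kappa$. The choice $r=\kappa+1$ is therefore impossible, which proves the lower bound.

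If all the lumpings have at most $M$ states, take $r=M$. The sums have at most $M$ terms, so the limit in Lemma 1(b) is an $M$-match with at most $M$ values. This contradicts non-degeneracy and proves Corollary 1. ∎

### C. Pieces and the Proof of Proposition 2

All our codes cut the trajectory into iid closed paths $x$, of random length $\ell=|x|$, and replace each by a word of the same length. If $Y_t$ is a function of $X_{t-D}^{t+D}$, then a delayed copy of $\mathbf Y$ is an $n$-gram lumping for every $n\ge2D+1$.

Given a distribution $\tilde q$ on the output alphabet, the *cost* of a word is the sum of $-\log\tilde q$ over its letters. Since $H(Y_0)\le-\mathbb E\log\tilde q_{Y_0}$, the ergodic theorem gives
$$H(Y_0)-\bar H\le\frac{\mathbb E[\text{cost}-\iota(x)]}{\mathbb E\ell}.\tag{3}$$

Call the code *locally decodable* if also $X_t$ is a function of $Y_{t-D}^{t+D}$. It is then information-preserving, and $\mathbf Y$ is Markov of order at most $4D+1\le2n$. Indeed, $Y_{-\infty}^0$ is equivalent to $(X_{-\infty}^{-D},Y_{-2D+1}^0)$. The law of $Y_{-2D+1}^1$ given $X_{-\infty}^{-D}$ depends only on $X_{-3D}^{-D}$, which is a function of $Y_{-4D}^0$.

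From now on $m$ is a large integer. A quantity is *negligible* if it is $O(m^{-a})$ for every $a$.

*Pieces.* Fix a state $o$ and two distinct first-return loops $u_1,u_2$ at $o$. Choose $w=u_1\cdots u_1u_2$ with $P(w)\asymp1/m$. Its length $r$ is $O(\log m)$, and two occurrences of $w$ cannot share a transition. Cutting after every occurrence divides the trajectory into iid *pieces*. We analyze them by generating functions, as in [14].

The *series* of a family of closed paths at $o$ is $\sum_xP(x)^{1-\zeta}(z/\beta(\zeta))^{|x|}$. A subscript $j$ denotes the coefficient of $z^j$. Let $U$, $F$ and $\omega z^r$ be the series of all closed paths, of the pieces, and of $w$. Closed paths ending in $w$ are exactly the non-empty concatenations of pieces, so
$$1/(1-F)=1+\omega z^rU.\tag{4}$$
With $V:=(1-z)U$ and $\Delta:=1-z+\omega z^rV$, this gives
$$F=\omega z^rV/\Delta,\qquad\Theta:=(1-F)/(1-z)=1/\Delta .$$

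Let $|\zeta|\le1/\log m$, so that $|\omega|\asymp1/m$. By the spectral gap, $V$ is analytic and bounded on a fixed disc $|z|\le1+\delta$, with $V(1)=\mu_o+o(1)$. Take $\delta$ so small that $(1+\delta)^r\le\sqrt m$. Then $\Delta=1-z+O(m^{-1/2})$ on this disc. By Rouché's theorem, $\Delta$ has exactly one zero there, and this zero satisfies
$$z_0=1+(\mu_o+o(1))\,\omega .$$
By the maximum principle, $\Delta/(z_0-z)=1+O(m^{-1/2})$. Extracting coefficients, we obtain, uniformly,
$$\Theta_j=(1+o(1))z_0^{-j}\ \ (j\ge0),\qquad F_j=(\mu_o+o(1))\,\omega z_0^{-j}\ \ (j\ge m).\tag{5}$$
At $\zeta=0$, $\Theta_j$ is the probability that a piece is longer than $j$. So pieces have mean length $\asymp m$, with tails $O(e^{-cj/m})$.

*Proof of Proposition 2.* Let $q$ give probability $1-a$ to the letter $0$ and $a/J$ to each of $J$ further letters, and denote its entropy by $\mathsf h(a)$. Choose $J$ and $a<\frac12$ with $\mathsf h(a)=\bar H$.

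Call a piece $x$ of length $l$ *typical* if $\log^3m\le l\le m\log^2m$ and $|S(x)|\le\sqrt l\log m$. For small real $\theta$ we have $\sum_{|x|=l}P(x)e^{\theta S(x)}\le Ce^{Cl\theta^2}$. Chernoff's bound and (5) thus give $\mathbb E[\ell;\text{atypical}]=O(\log^3m)$.

For typical $x$, let $j$ be least with $\binom{l-1}jJ^j\ge1/P(x)$. At most $\binom{l-1}jJ^j$ pieces share the pair $(l,j)$. Assign them distinct words of length $l-1$ with $j$ non-zero letters, and append a separator. Stirling's formula gives
$$(l-1)\,\mathsf h\big(\tfrac j{l-1}\big)=\iota(x)+O(\log m),$$
so $j/(l-1)=a+O(l^{-1/2}\log m)$. The type of the word therefore has divergence $O(l^{-1}\log^2m)$ from $q$, and the word has $q$-information $\iota(x)+O(\log^2m)$.

Copy atypical pieces verbatim into a disjoint alphabet. Let $\tilde q$ spread mass $1/m$ evenly over these letters and the separator, and be proportional to $q$ elsewhere. By (3), the redundancy is $O(m^{-1}\log^4m)$. The code is locally decodable with $D=O(m\log^2m)$. Take $m\asymp n/\log^2n$. ∎

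### D. Blocks Whose Length Is Independent of Their Information

Fix $k\ge2$ and assume $v>0$. With a small constant $K_0\le\frac18$, put
$$K:=\frac{K_0}m,\quad L:=\Big\lceil\frac{10k\log m}K\Big\rceil,\quad\rho:=\frac{\log m}{\sqrt m},\quad\Xi:=\Big(\frac{\sqrt m}{\log^3m}\Big)^{k-1},$$
and let $\Lambda(\zeta):=\log\beta(\zeta)-\bar H\zeta=v\zeta^2/2+O(\zeta^3)$.

A *gap* is a number $\iota(x)-\iota(x')$, where $x,x'$ are closed paths at $o$ of equal length. The chain has property $\mathsf D(k)$ if there are gaps $\delta_1,\dots,\delta_k$ with
$$\max_j|1-e^{i\xi\delta_j}|\ge c\min\Big\{|\xi|,\ \frac{|\xi|^{-1/(k-1)}}{\log^2(2+|\xi|)}\Big\}\quad\text{for all }\xi\ne0.\tag{6}$$

Almost every vector in $\mathbb R^k$ satisfies (6). Indeed, by Borel–Cantelli, for almost every vector and all integers $p\ne0$, some $p\delta_j/\delta_1$ has distance at least $c|p|^{-1/(k-1)}\log^{-2}(2+|p|)$ from $\mathbb Z$. Apply this to the integer $p$ nearest to $\xi\delta_1/2\pi$. If that integer is $0$, use $j=1$.

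**Lemma 2.** *For every sufficiently small $K_0$ and large $m$, one can declare certain pieces with lengths in $[m,L]$ accepted so that the following holds. Cutting after each accepted piece gives iid blocks, whose length $\ell$ and centered information $S$ satisfy:*

*(a) $\ell\ge m$, $\ \mathbb E\ell^2=O(m^2)$, and $\Pr(\ell>L)=O(m^{-4k})$.*

*(b) For $m\le l\le L$ and complex $|\zeta|\le2\rho$,*
$$\mathbb E[e^{\zeta S};\ell=l]=p_l\,e^{l\Lambda(\zeta)}\big(1+O(m^{-4k})\big),$$
*where $p_l\ge m^{-O(1)}$ depends only on $l$, $m$ and $K$.*

*(c) For $m\le l\le L$, $\mathbb E[e^{i\xi S};\ell=l]$ is negligible for $\rho\le|\xi|\le m^{-1/8}$. Under $\mathsf D(k)$ it is negligible for $\rho\le|\xi|\le\Xi$.*

Whether a block ends at time $t$ is determined by $X_{t-2L}^t$.

*Proof:* **Choice of the accepted pieces.** We want their series to be close to $Kz^m\Theta$. For $m\le j\le L$, put
$$\Gamma_j(\zeta):=K\Theta_{j-m}/F_j,\qquad\Psi_j(\zeta):=\sum_{\text{pieces},\,|x|=j}P(x)e^{\zeta S(x)}=F_je^{j\Lambda(\zeta)} .$$
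By (5), $\Gamma_j$ is analytic on $|\zeta|\le1/\log m$, with $|\Gamma_j|\asymp K_0$. Take $K_0$ so small that $|\Gamma_j|\le\frac12$.

Also by (5), $\log(F_j(\zeta)/F_j(0))=O(\log m)$ on this disc. So on half the disc, for each fixed integer $a\ge0$,
$$j^{-a}\Psi_j^{(a)}/\Psi_j=\Lambda'(\zeta)^a+\tilde O(1/m).$$
Fix a large integer $J$. Since $\Lambda'(\zeta)=v\zeta+O(\zeta^2)$, the Taylor coefficients up to order $J$ of these functions, for $0\le a\le J$, form a fixed invertible triangular matrix plus $\tilde O(1/m)$. Hence there is a real polynomial $\psi_j$ of degree at most $J$ with
$$\sum_{\text{pieces},\,|x|=j}P(x)e^{\zeta S(x)}\psi_j(S(x)/j)=\Psi_j(\zeta)\big(\Gamma_j(\zeta)+\tilde O(|\zeta|^{J+1})\big).\tag{7}$$
Its coefficients are $\tilde O(1)$, and $\psi_j(0)=\Gamma_j(0)+o(1)$. In particular, $\psi_j(s/j)\in[0,1]$ for $|s|\le m^{2/3}$.

For each such $s$, accept a fraction $\psi_j(s/j)$ of the pieces with length $j$ and $S=s$, rounding their number down. The sum of $P(x)e^{\zeta S(x)}$ over accepted pieces of length $j$ then equals the left side of (7) up to $O(e^{-m^{1/4}})$, uniformly for $|\operatorname{Re}\zeta|\le2\rho$. There are two sources of error:

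- *Rounding.* The value of $S$ is determined by transition counts, so it takes polynomially many values. Each piece concerned has probability at most $e^{-cm}$.
- *Pieces with $|S|>m^{2/3}$.* Apply Chernoff's bound, using $\Psi_j(\pm m^{-2/5})\le\exp\tilde O(m^{1/5})$.

For $|\zeta|\le2\rho$ we have $F_j=O(1/m)$ and $j\Lambda(\zeta)=\tilde O(1)$. So the series $A$ of the accepted pieces satisfies
$$A_j=K\Theta_{j-m}+\tilde O(m^{-J/2}),\qquad m\le j\le L.\tag{8}$$

**Proof of (a) and (b).** The series $B$ of the blocks satisfies $1/(1-B)=1+A/(1-F)$. The coefficients of $1/(1-F)$ are bounded, by (4). So by (8), up to degree $L$, the coefficients of $1/(1-B)$ differ by $\tilde O(m^{1-J/2})$ from those of
$$1+\frac{Kz^m}{1-z},$$
which depends neither on $\zeta$ nor on the chain.

Up to degree $L$, both series have non-constant coefficients of modulus at most $2K$. Their reciprocals therefore have coefficients at most $(1+2K)^L=O(m^{20k})$. It follows that $B_l=p_l+\tilde O(m^{40k+3-J/2})$ for $l\le L$, where
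$$\sum_lp_lz^l=\frac{Kz^m}{1-z+Kz^m}.$$

Put $\tau_j:=1-\sum_{l\le j}p_l$. Then $\tau_j=1$ for $0\le j<m$, and $p_l=K\tau_{l-m}$ for $l\ge m$. Since $(1-2K)^{-m}\le2$, induction gives
$$1-2K\le\tau_j/\tau_{j-1}\le1-K\qquad(j\ge m).$$
Thus $p_l\ge cm^{-20k-1}$ for $m\le l\le L$, and $\tau_L=O(m^{-10k})$. For large $J$ this proves (b) and the tail bound in (a).

By (5) and (8), a piece is accepted with probability at least $c$. Since piece lengths have second moment $O(m^2)$, so do block lengths.

**Proof of (c).** Some gap is non-zero. Otherwise $\iota(x)/|x|$ would be constant on closed paths at $o$, which forces $v=0$.

Given finitely many gaps, there is an $l_0$ with the following property: from every state and for each of these gaps, two paths of length $l_0$ have the same endpoint and differ in information by that gap. In either range of $\xi$, the maximum-row-sum norm of $\mathbf P(i\xi)^{l_0}$ is therefore at most $1-c\rho^2$. With a smaller $c$, the same holds for $\mathbf P(\zeta)^{l_0}$ when $|\zeta-i\xi|\le1/m$.

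Use (4) without the normalization by $\beta$. On $|z|\le1+c'\rho^2$, for a small constant $c'$, we have $U=O(\rho^{-2})$. So $\omega z^rU=o(1)$, and $F$ is analytic and bounded there. Hence $\Psi_j(\zeta)$ is negligible for $m\le j\le L$. By Cauchy's estimate, so are its first $J$ derivatives at $i\xi$, and thus the left side of (7) at $\zeta=i\xi$.

A block consists of rejected pieces followed by one accepted piece. Summing over the length of that last piece proves (c). ∎

### E. Counting and Ranking

Fix $l\in[m,L]$. All estimates below are uniform in $l$. Put
$$\epsilon:=m^{-(k-1)/2}\log^{3k}m,\qquad W:=4\sqrt{kvl\log m},$$
and let $\gamma$ be the centered normal density of variance $lv$. For $G$ analytic on $|\zeta|\le2\rho$, with supremum $\|G\|$ there, define
$$[G](s):=\frac1{2\pi}\int_{-\rho}^{\rho}G(i\xi)\,e^{-lv\xi^2/2-i\xi s}\,d\xi .$$
For $|s|\le4W$ we have $\gamma(s)\ge m^{-O(1)}$ and
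$$[G](s)=O(\|G\|\gamma(s)),\qquad[1](s)=(1+o(1))\gamma(s).\tag{9}$$
The second estimate is Gaussian Fourier inversion. For the first, move the contour to $\operatorname{Re}\zeta=s/(lv)$, which is $o(\rho)$. The two connecting segments contribute at most $\|G\|e^{-lv\rho^2/2}$, a negligible multiple of $\|G\|$.

Let $G_0(\zeta):=\exp(l\Lambda(\zeta)-lv\zeta^2/2)=1+o(1)$, and put
$$f_0:=[G_0],\qquad f:=[G_0/(1-\zeta)].$$
Then $e^uf(u)=\int_{-\infty}^ue^sf_0(s)\,ds$, and $|f_0|\le1$ on $\mathbb R$. On $[-4W,4W]$, both functions are $(1+o(1))\gamma$. Their $j$th derivatives there are $O(\rho^j\gamma)$, because $[G]'=[-\zeta G]$.

**Lemma 3.** *Let $I$ be a bounded random variable with $\mathbb Ee^{\zeta I}=e^{l\Lambda(\zeta)}(1+O(\epsilon))$ for $|\zeta|\le2\rho$. Then*
$$\Pr(|I|>W/2)=O(m^{-2k}).\tag{10}$$
*If also $\mathbb Ee^{i\xi I}$ is negligible for $\rho\le|\xi|\le\Xi$, then*
$$\mathbb E[e^I;I\le u]=(1+O(\epsilon))\,e^uf(u),\qquad|u|\le W+3.\tag{11}$$

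*Proof:* Chernoff's bound at $\zeta=\pm W/(2lv)$ gives (10).

Let $\eta$ be a sum of $\lceil\log^2m\rceil$ independent uniform variables on $[-2/\Xi,2/\Xi]$, independent of $I$. Then $|\eta|\le\epsilon$, and the modulus of its characteristic function has negligible integral over $|\xi|\ge\Xi$.

Put $I':=I+\eta$. The quantity $e^{-u}\mathbb E[e^{I'};I'\le u]$ is the density at $u$ of $I'$ plus an independent standard exponential variable. By Fourier inversion it equals $[G](u)$ up to a negligible error, where $G=(1+O(\epsilon))G_0/(1-\zeta)$. So (9) gives the estimate (11) for $I'$ and $|u|\le2W$. It transfers to $I$ because $|I-I'|\le\epsilon$ and $f'/f=o(1)$. ∎

The *level* of an element $x$ under a sub-probability vector $p$ is $-\log p(x)-l\bar H$. If $I$ denotes the level of an element drawn from $p$, then the number of elements of level at most $u$ is $e^{l\bar H}\,\mathbb E[e^I;I\le u]$. We write $|p|$ for the total mass.

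**Lemma 4.** *Let $p,p'$ be sub-probability vectors on finite sets. Suppose that, for some $\lambda>0$ and all $|u|\le W+3$, each has $(1+O(\epsilon))\lambda e^uf(u)$ elements of level at most $u$. Then there is an injection $\Pi$ into the second set, defined on the elements of the first with $|\text{level}|\le W+1$, such that*
$$\sum_xp(x)\log\frac{p(x)}{p'(\Pi x)}\le|p|-p'\{|\text{level}|\le W\}+O(\epsilon^2)|p| .$$

*Proof:* Sort both sets by level and pair elements of equal rank. The logarithmic derivative of $e^uf(u)$ is $1+o(1)$. So for $|u|\le W+2$, either counting function at $u$ is at most the other at $u+C\epsilon$.

Hence an element of either set with $|\text{level}|\le W+1$ has a partner, and their levels differ by $O(\epsilon)$. In particular, the image of $\Pi$ contains all elements with $|\text{level}|\le W$. Now apply $t\le1-e^{-t}+t^2$, valid for $|t|\le1$, to $t=\log(p(x)/p'(\Pi x))$, and sum with weights $p(x)$. ∎

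### F. Lumpings with Markov Output

In this and the next subsection, $k\ge2$, and $q$ is a $k$-match with more than $k$ distinct positive values. In particular, $v>0$.

Regard $q$ as a Markov chain with identical rows. Its gaps include all numbers $\log(q_y/q_{y'})$. Add $k+1$ letters with generic small probabilities, and restore the moments by applying Lemma 1(a) to the old letters. We may thus assume that $q$ has $\mathsf D(k)$, with gaps of this form.

The function $\Lambda_q$ of this chain agrees with $\Lambda$ to order $k$. Since $L\rho^{k+1}=O(\epsilon)$,
$$e^{l\Lambda_q(\zeta)}=e^{l\Lambda(\zeta)}(1+O(\epsilon)),\qquad|\zeta|\le2\rho,\ l\le L.\tag{12}$$

Both codes use the letters of $q$ and a fixed, disjoint set of *raw* letters. Let $\tilde q$ equal $(1-m^{-k})q$ on the former and be uniform on the latter. If a block is written in raw letters with probability $O(m^{-2k})$, then Lemma 2(a) and the Cauchy–Schwarz inequality give
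$$\mathbb E[\text{cost};\text{raw}]=O(m^{1-k}\log m).\tag{13}$$

**Lemma 5.** *If $\mathbf P$ has such a $k$-match and has $\mathsf D(k)$, then $R_n^{\rm Mar}=O(n^{-k}\log^{7k}n)$, with bounded $M$.*

*Proof:* Apply Lemma 2 to $\mathbf P$ and to $q$, with the same $m$ and $K$. Fix $l\in[m,L]$. In both processes, $S$ conditioned on $\ell=l$ satisfies the hypotheses of Lemma 3, by Lemma 2 and (12).

The two sets of blocks of length $l$ therefore satisfy the hypothesis of Lemma 4, with $\lambda=p_le^{l\bar H}$. By Lemma 2(b) and (10), the sum in Lemma 4 is at most $O(\epsilon^2)p_l$.

Replace each source block with $\ell\le L$ and $|S|\le W+1$ by the $q$-block paired with it. Copy all other blocks in raw letters, which happens with probability $O(m^{-2k})$. By (3) and (13), the redundancy is
$$O(\epsilon^2/m+m^{-k}\log m)=O(m^{-k}\log^{6k}m).\tag{14}$$

The code is locally decodable with $D=4L$. A raw letter reveals $X_t$. A maximal run of other letters, read as a path from the base state of the $q$-chain, is a concatenation of $q$-blocks. Each block end in the run is recognized from the last $2L+1$ output letters, and each block is then inverted separately. Take $m\asymp n/\log n$. ∎

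### G. Proof of the Upper Bound in Theorem 1

For $\kappa=1$, use Proposition 2. Otherwise let $k=\kappa$ and take $q$ as in Appendix F. We no longer assume that $\mathbf P$ has $\mathsf D(k)$.

We shall give each source block a label. Its codeword will describe the block, given its label, together with the label of the next block.

**Step 1: a coarse limit theorem.** Let $h:=m^{1/4}$, and let $\nu$ be the law of $S$ given $\ell=l$. Let $\chi\ge0$ be smooth and supported in $[-3W,3W]$, with $\chi^{(j)}=O(h^{-j})$ for each $j\ge0$. The modulus of its Fourier transform has negligible integral over $|\xi|\ge m^{-1/8}$. So Lemma 2(b), (c) and (9) give
$$\int\chi\,d\nu=(1+O(\epsilon))\int\chi f_0\,ds+\text{negligible}.\tag{15}$$
Applying this to smooth cutoffs and using (10), we get $\int_{-2W}^{2W}f_0=1+O(\epsilon)$.

**Step 2: a random shift.** Let $\sigma$ be a fixed smooth probability density supported in $[-1,1]$, rescaled to $[-h,h]$. Put $\hat\sigma(\zeta):=\int e^{\zeta t}\sigma(t)dt$, which is $1+o(1)$ for $|\zeta|\le2\rho$. Then $f_1:=[G_0/\hat\sigma]$ satisfies $\sigma*f_1=f_0$ exactly.

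For $|s|\le3W$ and $|t|\le h$, (9) shows that the ratio $f_1(s-t)/f_0(s)$ is $1+o(1)$. Its $j$th derivative in $s$ is $O(\rho^j)$.

Call a block *regular* if $\ell\le L$ and $|S|\le3W$. For a regular block, draw an auxiliary variable $T$ with density $\sigma(t)f_1(S-t)/f_0(S)$. Given $\ell=l$, the law of $(T,S)$ restricted to regular blocks is $\sigma(t)dt\,\nu_t(ds)$, where
$$\nu_t(ds):=\mathbf 1_{\{|s|\le3W\}}\frac{f_1(s-t)}{f_0(s)}\,\nu(ds).$$
Apply (15) to $\chi(s)=h\,\sigma(u+t-s)f_1(s-t)/f_0(s)$. For $|u|\le2W$ this gives
$$\int\sigma(u+t-s)\,\nu_t(ds)=(1+O(\epsilon))\,(\sigma*f_1)(u)=(1+O(\epsilon))f_0(u).\tag{16}$$
Integrating over $|u|\le2W$ and using (10), we find that $\nu_t$ has mass $1+O(\epsilon)$. Hence $T$, restricted to regular blocks, has density $(1+O(\epsilon))\sigma$.

Let $T'$ be the variable of the next block, which is independent of the present one. Condition on $(\ell,T)$ and restrict to the event that the next block is regular. By (16), the variable
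$$I^*:=S-T+T'$$
has density $(1+O(\epsilon))f_0$ on $[-2W,2W]$. The range $I^*<-2W$ contributes at most $e^{-2W}$ to $\mathbb E[e^{I^*};I^*\le u]$. So $I^*$ satisfies (11), even for $|u|\le W+4$.

**Step 3: deterministic labels.** Divide $[-h,h]$ into polynomially many cells $Q$ of length at most $\epsilon$, and pick $t_Q\in Q$. Let $p(l,Q,s)$ be the probability that a block is regular with $\ell=l$, $T\in Q$ and $S=s$. Put $p(l,Q):=\sum_sp(l,Q,s)$.

Whenever $p(l,Q)\ge e^{-h}$, create
$$n_{l,Q}:=\lfloor p(l,Q)\,e^{3h+t_Q}\rfloor\ge e^h-1$$
labels. For every $s$, give each of these labels to
$$\lfloor e^{l\bar H+s}\,p(l,Q,s)/n_{l,Q}\rfloor$$
of the blocks with length $l$ and $S=s$. This can be done disjointly, because there are $e^{l\bar H+s}\sum_Qp(l,Q,s)$ such blocks. All remaining blocks get the label $*$.

There are at most $e^{4h}+1$ labels and polynomially many values of $s$. Each regular block has probability at most $e^{-cm}$. Hence the following hold with negligible errors:

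- A label $a$ created for $(l,Q)$ has $-\log\Pr(a)=3h+t_Q$.
- The law of $S$ given $a$ is its law given $\ell=l$ and $T\in Q$, in total variation.
- The cell of a block's label has the same law as the cell containing $T$, in total variation. Here $*$ corresponds to a block that is not regular.

In particular, $\Pr(*)=O(m^{-2k})$.

Fix $a\ne*$. Consider the pairs $(x,a')$, where $x$ is a block with label $a$ and $a'\ne*$ is the next label. Give them the weights
$$p_a(x,a'):=P(x)\Pr(a')/\Pr(a).$$
The level of a pair is $S(x)-t_Q+t_{Q'}$, up to a negligible error. So it can be coupled with $I^*$ to within $O(\epsilon)$, outside an event of negligible probability. That event changes $e^{-u}\mathbb E[e^I;I\le u]$ negligibly, while $f(u)\ge m^{-O(1)}$. The level under $p_a$ therefore satisfies (11).

The level under $q^{\otimes l}$ satisfies (10) and (11) by Lemma 3. Its hypotheses follow from (12) and from $\mathsf D(k)$, which gives $|\sum_yq_y^{1-i\xi}|\le1-c\rho^2$ for $\rho\le|\xi|\le\Xi$.

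Lemma 4 now gives an injection $\Pi_a$, from the pairs with $|\text{level}|\le W+1$ to words of length $l$, such that
$$\sum p_a(x,a')\log\frac{p_a(x,a')}{q^{\otimes l}(\Pi_a(x,a'))}\le C\epsilon^2.\tag{17}$$

**Step 4: the lumping.** Replace the block $x$ by $\Pi_a(x,a')$ whenever this is defined. Otherwise copy $x$ in raw letters, each carrying one extra bit. The last $m$ of these bits spell $a'$, and the others are zero. By (10), the raw case has probability $O(m^{-2k})$. The output $Y_t$ is a function of $X_{t-4L}^{t+4L}$.

Suppose that a decoder knows where a block starts and knows its label. If the first letter is raw, it reads the block until it recognizes the block's end, and obtains $a'$ from the bits. Otherwise the label gives the length, and it inverts $\Pi_a$. In both cases it learns the block, the next starting point and the next label.

Thus $Y_1^t$ determines $X_1^t$, given the two blocks containing times $1$ and $t$, their positions relative to these times, and one label. These data have entropy bounded in $t$. So the lumping is information-preserving.

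Finally, the quantity $\iota(x)+\log\Pr(a)-\log\Pr(a')$ is non-negative. It has the same mean as $\iota(x)$, because $a$ and $a'$ have the same law. Substitute it for $\iota(x)$ in (3). Then (13) and (17) give the bound (14). Take $m\asymp n/\log n$. ∎

### H. Proof of Theorem 2

We use Ax's theorem [14, Thm. 3]: if holomorphic functions $y_1,\dots,y_p$ on a connected open set are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb C(y_1,\dots,y_p,e^{y_1},\dots,e^{y_p})$ has transcendence degree over $\mathbb C$ at least $p$ plus the rank of their Jacobian.

For a vector $\mathbf y$ indexed by edges, let $b_j(\mathbf P,\mathbf y)$ be the $j$th derivative at $\theta=0$ of the eigenvalue near $1$ of the matrix $(P_ee^{\theta y_e})$. By implicit differentiation, it is a polynomial in $(\mathbf P,\mathbf y)$ divided by a power of the derivative at $1$ of the characteristic polynomial of $\mathbf P$. For $y_e=-\log P_e$ it equals $b_j(\mathbf P)$.

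**Step 1: an analytic identity.** If $\mathbf P$ is degenerate, then there are $s\ge1$, positive integers $n_1,\dots,n_s$ and distinct reals $t_1,\dots,t_s$ with
$$\sum_{i=1}^sn_ie^{-t_i}t_i^j=b_j(\mathbf P),\qquad0\le j\le s.\tag{18}$$
Suppose that this happens on a set of positive measure. By countability we may fix $s$ and the $n_i$.

As in Lemma 1(a), the first $s$ equations have an invertible Jacobian in $t$. Their solutions are therefore covered by countably many graphs of analytic maps $t(\mathbf P)$ on balls. On one such ball the last equation holds on a set of positive measure, hence identically. Writing $\prod_i(X-t_i)=\sum_j\alpha_j(t)X^j$, we obtain on this ball
$$\sum_{j=0}^s\alpha_j(t(\mathbf P))\,b_j(\mathbf P)=0,\qquad\alpha_s=1.\tag{19}$$

**Step 2: the identity is formal.** Let $E'$ be the set of edges leaving states of out-degree at least two. The other edges have $P_e=1$. The $P_e$ with $e\in E'$ are non-constant, pairwise non-proportional affine functions on the polytope. So the functions $y_e=-\log P_e$, $e\in E'$, are linearly independent over $\mathbb Q$ modulo constants. Their Jacobian has rank $d$.

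Choose $u_1,\dots,u_p$ among the $t_i$ so that, together with the $y_e$, they form a basis of the rational span of all these functions modulo constants. Each $t_i$ is then an affine function of $(\mathbf y,\mathbf u)$ with constant coefficients.

By (18) and Vandermonde inversion, each $e^{-t_i}$ is a rational function of $(\mathbf P,\mathbf y,\mathbf u)$. So the field in Ax's theorem is generated by $\mathbf y$, $\mathbf u$ and $d$ affine coordinates of $\mathbf P$. By that theorem, these $|E'|+p+d$ functions are algebraically independent.

Hence (19) remains true when $\mathbf P$, $\mathbf y$ and $\mathbf u$ are varied independently. Set $\mathbf u=0$, and let $\mathbf y=\mathbf 1_e$ be the indicator of any edge $e\in E'$. We obtain constants $\alpha_j$, with $\alpha_s=1$, such that
$$\sum_{j=0}^s\alpha_j\,b_j(\mathbf P,\mathbf 1_e)=0\tag{20}$$
on the whole polytope. By continuity, (20) also holds at boundary points where the eigenvalue $1$ is simple.

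**Step 3: a contradiction.** The graph has two simple cycles of different lengths, since it is aperiodic and $N\ge2$. Select one outgoing edge at each state so that all states lead into the first cycle.

Walk from the first cycle to the second and once around it. At each step, replace the selected edge of the current state by the edge just used. The selected edges always contain exactly one cycle, and the walker is on it. At the end it is the second cycle, so some step changes its length.

We have found a state $o$, a spanning tree directed towards $o$, and two edges out of $o$ closing cycles of lengths $a>b$. Give these edges probabilities $\vartheta$ and $1-\vartheta$, give the tree edges probability $1$, and let $e$ be the first edge. For $\mathbf y=\mathbf 1_e$, the eigenvalue $\beta_\vartheta(\theta)$ solves
$$\vartheta e^\theta\beta^{-a}+(1-\vartheta)\beta^{-b}=1.\tag{21}$$
With $\vartheta':=\vartheta e^\theta\beta_\vartheta(\theta)^{-a}$, we have $\beta_\vartheta(\theta+\theta')=\beta_\vartheta(\theta)\beta_{\vartheta'}(\theta')$. So (20), applied at $\vartheta'$, gives $\sum_j\alpha_j\beta_\vartheta^{(j)}(\theta)=0$ for all real $\theta$.

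This is a linear differential equation with constant coefficients, so $\beta_\vartheta$ extends to an entire function. By (21),
$$\beta_\vartheta^{\,a-b}\big(\beta_\vartheta^{\,b}-(1-\vartheta)\big)=\vartheta e^\theta .$$
Thus $\beta_\vartheta$ is non-constant and omits the two values $0$ and $(1-\vartheta)^{1/b}$. This contradicts Picard's theorem. Hence almost every $\mathbf P$ is non-degenerate.

**Step 4: Markov output.** The differences of the edge-count vectors of equally long closed paths at $o$ span the circulations with total zero, a space of dimension $d$. Choose a basis of such differences, and let $\delta_1,\dots,\delta_d$ be the corresponding gaps.

The map $\mathbf P\mapsto(\delta_1,\dots,\delta_d)$ is a local diffeomorphism. Indeed, a tangent vector in the kernel of its differential has the form $\dot P_{xx'}=P_{xx'}(c_0+a(x')-a(x))$. Its row sums vanish, so $c_0+\mathbf Pa-a=0$. Averaging with $\mu$ gives $c_0=0$. Then $a$ is constant, and $\dot{\mathbf P}=0$.

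Since (6) holds for almost every vector, almost every $\mathbf P$ has $\mathsf D(k)$ for all $2\le k\le d$. Apply Lemma 5 with $k=\min\{\kappa,d\}$, or Proposition 2 if this minimum is $1$. ∎

### I. Proof of Proposition 3

Using the eigenvalue near $1$, define $b_j$ on all irreducible stochastic matrices of a given size, including periodic ones. It is continuous there, because $x\log^jx\to0$ as $x\to0$. Call the derivatives of $\log\beta$ at $0$ the *cumulants*.

Consider a chain made of $1+2^a$ loops of length $l\ge2$ that meet only in one state. One loop has probability $1-p$, and each of the others has probability $p2^{-a}$. Then
$$\beta(\theta)^l=(1-p)^{1-\theta}+p^{1-\theta}2^{a\theta}.$$

For $k=1$, take $a=0$, $l=2$ and $p=\frac12$. Then $b_1=\frac12\log2$ and $b_2=b_1^2$. If positive matrices converging to this one had $2$-matches, Lemma 1(b) would give a uniform distribution on $\sqrt2$ letters. So $\kappa=1$ for all nearby positive matrices.

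Let $k\ge2$. The cumulants $c_j(p)$ of a Bernoulli variable satisfy $c_{k+1}=p(1-p)c_k'$. As $c_k$ is a non-zero polynomial vanishing at $0$ and $1$, we can fix $p$ with $c_{k+1}(p)<0$. Take $l=\lceil a^{k+1/2}\rceil$ and let $a\to\infty$. The first $k$ cumulants of the chain tend to $0$, and the next one tends to $-\infty$.

Form the product of this chain with a memoryless source $q$ having $k+1$ distinct positive probabilities. Cumulants add. So for large $a$, the product has $(b_1,\dots,b_k)$ arbitrarily close to the moments of $q$, and has $b_{k+1}<0$. The same holds for all nearby positive matrices. They have a $k$-match by Lemma 1(a). They have no $(k+1)$-match, because the information moments of a distribution are non-negative. ∎

## References

[1] B. C. Geiger and C. Temmel, "Information-preserving Markov aggregation," in *Proc. IEEE Information Theory Workshop*, 2013, arXiv:1304.0920.

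[2] B. C. Geiger and C. Temmel, "Lumpings of Markov chains, entropy rate preservation, and higher-order lumpability," *J. Appl. Probab.*, vol. 51, 2014.

[3] B. C. Geiger and C. Hofer-Temmel, "Graph-based lossless Markov lumpings," arXiv:1509.06580.

[4] A. Painsky, S. Rosset, and M. Feder, "Generalized independent component analysis over finite alphabets," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] V. A. Rokhlin, "Lectures on the entropy theory of measure-preserving transformations," *Russian Math. Surveys*, vol. 22, 1967.

[6] M. Keane and M. Smorodinsky, "Finitary isomorphisms of irreducible Markov shifts," *Israel J. Math.*, vol. 34, 1979.

[7] S. Tuncel, "Conditional pressure and coding," *Israel J. Math.*, vol. 39, 1981.

[8] B. Marcus and S. Tuncel, "Resolving Markov chains onto Bernoulli shifts via positive polynomials," *Mem. Amer. Math. Soc.*, vol. 150, 2001.

[9] N. Harvey and Y. Peres, "An invariant of finitary codes with finite expected square root coding length," *Ergodic Theory Dynam. Systems*, vol. 31, 2011.

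[10] U. Gabor, "Moments of finitary factor maps between Bernoulli processes," arXiv:2509.06018.

[11] C. E. Shannon, "Prediction and entropy of printed English," *Bell Syst. Tech. J.*, vol. 30, 1951.

[12] B. J. Frey and G. E. Hinton, "Efficient stochastic source coding and an application to a Bayesian network source model," *Comput. J.*, vol. 40, 1997.

[13] M. Pătraşcu, "Succincter," in *Proc. IEEE FOCS*, 2008.

[14] L. J. Guibas and A. M. Odlyzko, "String overlaps, pattern matching, and nontransitive games," *J. Combin. Theory Ser. A*, vol. 30, 1981 (cited in Appendix C); J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971 (cited in Appendix H).
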